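\documentclass[10pt]{article}
\usepackage[papersize={19cm,25cm},body={15cm,21cm},centering]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\Circ}{circ}
\DeclareMathOperator{\Bdiag}{Bdiag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\qi}{\mathtt{i}}
\newcommand{\qj}{\mathtt{j}}
\newcommand{\qk}{\mathtt{k}}
\newcommand{\qm}{\breve{\mu}}
\newcommand{\qa}{\breve{\alpha}}
\newcommand{\qb}{\breve{\beta}}
\newcommand{\qw}{\breve{\omega}}
\newcommand{\ql}{\breve{\lambda}}
\newcommand{\qF}{\breve{\mathbf{F}}_{\breve{\mu}}}
\newcommand{\qC}{\breve{\mathbf{C}}}
\newcommand{\qL}{\breve{\mathbf{\Lambda}}}
\newcommand{\qc}{\breve{\mathbf{c}}}
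\newcommand{\qd}{\breve{\mathbf{d}}}

\begin{document}
\title{Block Diagonalization of Quaternion Circulant Matrices\\ by a Shift of Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pan and Ng showed that the discrete quaternion Fourier matrix, with its rows suitably permuted, reduces every quaternion circulant matrix to 1-by-1 and 2-by-2 diagonal blocks. Their proof splits the matrix into components and applies the classical diagonalization of circulant matrices to each. We give a proof, for every size and every Fourier axis, that does neither: we shift the indices of one sum and compare real parts. The same identity yields the entries of the blocks and the corresponding formula for third-order tensors. We also correct the explicit permutation in the arXiv version of their theorem, which is valid only for sizes $1$, $2$, $3$ and $5$.
\end{abstract}

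\section{Introduction}

We first fix the notation, which follows \cite{PanNg}. The quaternion algebra is $\mathbb{Q}$, and a breve marks quaternion scalars, vectors and matrices. Thus
$$
\breve{q}=q_0+q_1\qi+q_2\qj+q_3\qk,\qquad \qi^2=\qj^2=\qk^2=\qi\qj\qk=-1,
$$
with real coefficients $q_l$ and real part $\re\breve{q}=q_0$. Every nonzero quaternion is invertible. A unit pure quaternion $\qm$ has modulus $1$ and real part $0$, so that $\qm^2=-1$. A star denotes the conjugate transpose. Indices run over $0,\ldots,n-1$ and are read modulo $n$.

\subsection{Complex Circulant Matrices}

The circulant matrix $\Circ(\mathbf{c})$ with first column $\mathbf{c}$ has $(s,t)$ entry $c_{s-t}$. It is unchanged by the shift $(s,t)\mapsto(s+1,t+1)$. For complex entries, this invariance is the classical explanation of why the discrete Fourier matrix diagonalizes it, see for instance \cite{Bamieh}. Our proof carries this explanation over to quaternions.

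\subsection{The Contribution}

For a unit pure quaternion $\qm$, the discrete quaternion Fourier matrix with axis $\qm$ is given by
$$
[\qF]_{uv}=\frac{1}{\sqrt{n}}\,\qw^{uv},\qquad \qw=\exp\left(\frac{-2\pi\qm}{n}\right).
$$
Let $\qC$ be a quaternion circulant matrix. The main theorem of Pan and Ng \cite[Theorem 1]{PanNg} says that $\qF\qC\qF^*$, which need not be diagonal, can be permuted into 1-by-1 and 2-by-2 diagonal blocks.

We derive this from one observation: \emph{a nonzero entry of $\qF\qC\qF^*$ in position $(u,v)$ conjugates $\qw^u$ into $\qw^v$}. Among complex numbers conjugation $x\mapsto q^{-1}xq$ changes nothing, so $v\equiv u$ and the matrix is diagonal. Among quaternions it still preserves the real part, so $v\equiv\pm u$ and the blocks have size at most two.

Section 2 contains this proof and the formula for the blocks. Section 3 transfers the formula to tensors, Section 4 works out an example, and Section 5 concludes.

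\subsection{Remarks}

The proof in \cite{PanNg} follows six lemmas. It completes $\qm$ to a system of three axes and transforms four real circulant components separately. The shortest earlier proof that we know is that of Zhang, Zhao and Li \cite[Lemma 3.1]{ZZL}, which uses two complex components. For $\qm=\qi$, the start of that computation is already in Zheng and Ni \cite[Example 3.1]{ZhengNi}. It has four ingredients:
\begin{enumerate}
\item[(a)] a second axis $\qa\perp\qm$ and the splitting $\qC=\qC_1+\qC_2\qa$ over the field $\mathbb{R}+\mathbb{R}\qm$;
\item[(b)] the rule $\qa\qF^*=\qF\qa$;
\item[(c)] the diagonalization theorem for complex circulant matrices;
\item[(d)] the identities $\qF^*\qF=\mathbf{I}_n$ and $\qF^2=\mathbf{A}$, where $\mathbf{A}$ is the permutation matrix with ones in the positions $(u,-u)$.
\end{enumerate}
Our proof of the block structure uses none of them. Both (c) and the unitarity of $\qF$ come out as special cases of the identity on which it rests.

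In related work, Sfikas and Retsinas \cite[Propositions 3.5 and 4.4]{SR} find left eigenvalues of $\qC$ by reindexing a convolution sum, and form 2-by-2 blocks by splitting these eigenvalues into two parts. A multilevel version of the block form is given in \cite[Proposition 4.19]{LLS}.

One detail of the original statement needs correction. The permutation must put $u$ next to $-u$, as is intended in \cite{PanNg} and as the indices are grouped in \cite{LLS,ZZL}. The exchanges written in \cite{PanNg} do not always achieve this.

\begin{example}\label{ex:perm}
In our numbering, \cite[Theorem 1]{PanNg} exchanges rows $k$ and $n+1-k$ for $2\le k<n/2$. For $n=4,5,7$ the resulting orders, cut into the asserted blocks, are
$$
(0\mid 1,2\mid 3),\qquad (0\mid 1,4\mid 3,2),\qquad (0\mid 1,6\mid 5,4\mid 3,2).
$$
For $n=4$ the indices $1$ and $3$ are separated. For $n\ge6$ the last block is $\{2\}$ or $\{3,2\}$, so $2$ and $n-2$ are separated. Now take $\qm=\qi$ and $\qC=\qj\mathbf{I}_n$. Since $\qj\qw^{-1}=\qw\qj$, the $(u,-u)$ entry of $\qF\qC\qF^*$ is
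$$
\frac1n\sum_s\qw^{us}\,\qj\,\qw^{us}=\qj\neq0 .
$$
Hence these exchanges fail for $n=4$ and for every $n\ge 6$. For $n=1,2,3,5$ they are correct, and Theorem \ref{thm:main} includes them. The number, sizes and positions of the blocks asserted in \cite{PanNg} need no change for any $n$.
\end{example}

\section{Quaternion Circulant Matrices}

\subsection{Preliminaries}

We use two standard facts. First, Euler's formula gives
\begin{equation}\label{eq:euler}
\qw^{u}=\cos\frac{2\pi u}{n}-\qm\sin\frac{2\pi u}{n}.
\end{equation}
In particular $\qw$ has order $n$, and $[\qF^*]_{uv}=\qw^{-uv}/\sqrt{n}$. Second, the expression $\re(\breve{a}\breve{b})=a_0b_0-a_1b_1-a_2b_2-a_3b_3$ is symmetric in $\breve{a}$ and $\breve{b}$. Therefore similar quaternions have the same real part (see also \cite{Zhang}):
\begin{equation}\label{eq:re}
\re(\breve{q}^{-1}\breve{x}\breve{q})=\re\breve{x}\qquad(\breve{q}\ne0).
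\end{equation}

\begin{defn}
A \emph{pairing permutation matrix} $\mathbf{P}$ rearranges the rows in the order
$$
0\ \mid\ 1,\,n-1\ \mid\ 2,\,n-2\ \mid\ \cdots .
$$
That is, $0$ comes first, then the pairs $\{u,n-u\}$ for $0<u<n/2$, and finally $n/2$ if $n$ is even. Either order is allowed within a pair.
\end{defn}

\subsection{Block-Diagonalization}

\begin{theorem}\label{thm:main}
Let $n\ge1$, let $\qm$ be a unit pure quaternion, and let $\qC=\Circ(\qc)\in\mathbb{Q}^{n\times n}$. Then the entry $\ql_{uv}$ of $\qL=\qF\qC\qF^*$ is zero unless $v\equiv\pm u \pmod n$. Consequently, for a pairing permutation matrix $\mathbf{P}$, the matrix $\mathbf{P}\qF\qC\qF^*\mathbf{P}^*$ is block diagonal. It has one 1-by-1 block, then $\lfloor (n-1)/2\rfloor$ blocks of size 2-by-2, and a final 1-by-1 block if $n$ is even.
\end{theorem}

\begin{proof}
Replacing $(s,t)$ by $(s+1,t+1)$ in a sum over all residues modulo $n$ gives
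\begin{equation}\label{eq:key}
\ql_{uv}=\frac1n\sum_{s,t}\qw^{us}\,\breve{c}_{s-t}\,\qw^{-vt}=\qw^{u}\,\ql_{uv}\,\qw^{-v}.
\end{equation}
If $\ql_{uv}\neq0$, then $\qw^{v}=\ql_{uv}^{-1}\,\qw^{u}\,\ql_{uv}$. Taking real parts, we get $\cos(2\pi v/n)=\cos(2\pi u/n)$ by \eqref{eq:euler} and \eqref{eq:re}, that is, $v\equiv\pm u$. The sets $\{u,-u\}$ are exactly the consecutive groups formed by $\mathbf{P}$.
\end{proof}

This completes the proof of the theorem of Pan and Ng. The facts that accompany it in \cite{PanNg} can also be read from \eqref{eq:key}, as we now show.

\begin{remark}\label{rem:unitary}
If all entries of $\qC$ commute with $\qm$, then so does $\ql_{uv}$. In that case \eqref{eq:key} becomes $(1-\qw^{u-v})\ql_{uv}=0$, and $\qL$ is diagonal. For $\qm=\qi$ this is the classical theorem. For $\qC=\mathbf{I}_n$ the sum in \eqref{eq:key} gives $\ql_{uu}=1$, so $\qF\qF^*=\mathbf{I}_n$. Replacing $\qm$ by $-\qm$ gives $\qF^*\qF=\mathbf{I}_n$. Thus the reduction in Theorem \ref{thm:main} is a unitary similarity.
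\end{remark}

To describe the entries of the blocks, put
$$
\breve{q}^{\pm}=\tfrac12(\breve{q}\mp\qm\breve{q}\qm),
$$
and apply this entrywise to vectors and tensors. These are the parts of $\breve{q}$ that commute and anticommute with $\qm$, familiar from the symplectic decomposition of Ell and Sangwine \cite{ES}.

\begin{corollary}\label{cor:entries}
In the setting of Theorem \ref{thm:main}, let $\qd=\sqrt{n}\,\qF\qc$. Then
\begin{equation}\label{eq:formula}
\qL=\Diag(\qd^{+})+\Diag(\qd^{-})\,\mathbf{A}.
\end{equation}
Equivalently, the 1-by-1 block at an index $u\equiv-u$ is $\breve{d}_u$, and the 2-by-2 block on the indices $u,n-u$ is
$$
\begin{pmatrix}
\breve{d}_u^{+}&\breve{d}_u^{-}\\[2pt]
\breve{d}_{n-u}^{-}&\breve{d}_{n-u}^{+}
\end{pmatrix}.
$$
\end{corollary}

\begin{proof}
By Remark \ref{rem:unitary}, $\qL\qF=\qF\qC$. The first column of this equation says that row $u$ of $\qL$ has sum $\breve{d}_u$. If $u\equiv-u$, Theorem \ref{thm:main} then gives $\ql_{uu}=\breve{d}_u=\breve{d}_u^++\breve{d}_u^-$. Otherwise $\sin(2\pi u/n)\ne0$, so \eqref{eq:euler} and \eqref{eq:key} give $\qm\ql_{u,\pm u}=\pm\ql_{u,\pm u}\qm$. Hence
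$$
\breve{d}_u=\ql_{uu}+\ql_{u,-u},\qquad \qm\breve{d}_u\qm=-\ql_{uu}+\ql_{u,-u},
$$
and therefore $\ql_{u,\pm u}=\breve{d}_u^{\pm}$.
\end{proof}

\begin{remark}\label{rem:axes}
Formula \eqref{eq:formula} needs one quaternion Fourier transform and no axis other than $\qm$. Suppose, as in \cite{PanNg}, that $\qc=\mathbf{s}_0+\mathbf{s}_1\qm+\mathbf{s}_2\qa+\mathbf{s}_3\qb$, where the $\mathbf{s}_l$ are real and $\qm,\qa,\qb$ are orthogonal unit pure quaternions. The matrices $\qL_l=\Diag(\sqrt{n}\,\qF\mathbf{s}_l)$ commute with $\qm$, while $\qa$ and $\qb$ anticommute with it. So \eqref{eq:formula} reads
$$
\qL=\qL_0+\qL_1\qm+\qL_2\mathbf{A}\qa+\qL_3\mathbf{A}\qb,
$$
which is the formula in \cite[Algorithm 1]{PanNg}.
\end{remark}

\begin{remark}
For $n\ge3$, no choice of axis makes $\qF$ diagonalize $\Circ(\qi,\qj,0,\ldots,0)$. Otherwise, by \eqref{eq:formula}, both $\breve{d}_{1}=\qi+\qw\qj$ and $\breve{d}_{n-1}=\qi+\qw^{-1}\qj$ would commute with $\qm$. Since $\qw\neq\qw^{-1}$, subtraction shows that $\qj$ would commute with $\qm$, and then so would $\qi$. Only real quaternions commute with both.
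\end{remark}

\section{Third-Order Quaternion Tensors}

Let $\breve{\mathcal{T}}\in\mathbb{Q}^{n_1\times n_2\times n}$ have frontal slices $\breve{\mathbf{T}}_0,\ldots,\breve{\mathbf{T}}_{n-1}$. We write $\bcirc(\breve{\mathcal{T}})$ for the matrix with $(s,t)$ block $\breve{\mathbf{T}}_{s-t}$, and $\Bdiag(\breve{\mathcal{T}})$ for the block diagonal matrix formed from the slices.

\begin{corollary}\label{cor:tensor}
Let $\qm$ be a unit pure quaternion, and obtain $\breve{\mathcal{D}}$ by multiplying each tube $\breve{\mathcal{T}}(p,q,:)$ on the left by $\sqrt{n}\,\qF$. Then
$$
(\qF\otimes\mathbf{I}_{n_1})\bcirc(\breve{\mathcal{T}})(\qF^*\otimes\mathbf{I}_{n_2})
=\Bdiag(\breve{\mathcal{D}}^{+})+\Bdiag(\breve{\mathcal{D}}^{-})(\mathbf{A}\otimes\mathbf{I}_{n_2}).
$$
\end{corollary}

\begin{proof}
Fix $(p,q)$ and select the $(p,q)$ entry of every block on both sides. The resulting equation is \eqref{eq:formula} for $\qc=\breve{\mathcal{T}}(p,q,:)$.
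\end{proof}

Written in three axes as in Remark \ref{rem:axes}, this is \cite[Theorem 3]{PanNg}. It is the starting point for the quaternion tensor singular value decomposition. We do not reprove that application, and refer to \cite[Theorem 3.3]{ZZL}, where a gap in the original construction is repaired.

\section{A Numerical Example}

Take $n=4$, $\qm=\qi$, and the vector of \cite[Example 1]{PanNg}. Then $\qw=-\qi$ and
$$
\qc=\begin{pmatrix}
-2+\qi+\qj+4\qk\\ -1+2\qi+2\qj+3\qk\\ 1+3\qi+2\qj+2\qk\\ 2+4\qi+\qj+\qk
\end{pmatrix},\qquad
\qd=\begin{pmatrix}
10\qi+6\qj+10\qk\\ -5+\qi+\qj+\qk\\ -2-2\qi+2\qk\\ -1-5\qi-3\qj+3\qk
\end{pmatrix}.
$$
Here $\breve{q}^+=q_0+q_1\qi$ and $\breve{q}^-=q_2\qj+q_3\qk$. With the order $(0\mid1,3\mid2)$, Corollary \ref{cor:entries} gives
$$
\mathbf{P}\qL\mathbf{P}^*=
\begin{pmatrix}
10\qi+6\qj+10\qk&0&0&0\\
0&-5+\qi&\qj+\qk&0\\
0&-3\qj+3\qk&-1-5\qi&0\\
0&0&0&-2-2\qi+2\qk
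\end{pmatrix}.
$$

\section{Conclusion}

Shift invariance forces each entry of the Fourier transform of a quaternion circulant matrix to satisfy $\qw^u\ql_{uv}=\ql_{uv}\qw^v$. The real parts of $\qw^u$ and $\qw^v$ locate the 1-by-1 and 2-by-2 blocks. Their imaginary parts, together with the row sums, determine the entries. Neither step requires auxiliary axes or the diagonalization of real or complex circulant matrices.

\end{document}
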